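# Deep neural network approximability propagates backward in time for semilinear heat equations on the torus but not on the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks approximate solutions of high-dimensional semilinear heat equations without the curse of dimensionality, both at the terminal time and on space-time regions, provided that they approximate the initial values in this way. In this article we ask whether the terminal-time conclusion by itself implies the space-time conclusion. This is a question about an ill-posed nonlinear problem. We treat uniformly bounded solutions, Lipschitz continuous nonlinearities, the ReLU, leaky ReLU, and softplus activations, and the $L^p$-error on $[\tau,T]\times[0,1]^d$ with $\tau>0$.

On the whole space the answer is negative, and we determine the order of the worst case. Every solution, whatever its initial value, can be approximated with accuracy $\varepsilon$ using $(2d)^{O(\ln(2/\varepsilon))}$ parameters. This order is necessary for certain solutions whose terminal values have approximations of polynomial size.

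For $1$-periodic solutions, polynomial dependence on $d$ does pass from the terminal time to the space-time region. In this case $d^{O(1)}\exp(O([\ln(2/\varepsilon)]^{3/2}))$ parameters suffice, and polynomially many suffice if the nonlinearity is affine.

**Contents**

1. Introduction
2. Estimates for heat semigroups and solutions of PDEs
3. A cost calculus for ANNs
4. Multilevel approximations for fixed-point equations on the torus
5. ANN approximations for solutions of semilinear heat PDEs at positive times
6. Lower bounds for space-time ANN approximations

## 1 Introduction

Grid-based methods for partial differential equations (PDEs) need a number of operations which is exponential in the dimension $d$. For many PDEs, artificial neural networks (ANNs) are known to escape this curse of dimensionality (COD): the number of parameters needed for accuracy $\varepsilon$ is polynomial in $d$ and $1/\varepsilon$.

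For semilinear heat equations this was first proved at the terminal time by Hutzenthaler et al. [12]. We refer to [2, 7, 20] for further norms, activations, and equations, and to Mukhammadiev & Salimova [18] for residual networks. Ackermann, Jentzen, Kuckuck, & Padgett [1] extended the conclusion from the terminal time to space-time regions. All these results assume that the data of the well-posed problem can be approximated without the COD, and they follow the direction of the diffusion.

A space-time approximation yields a terminal-time approximation: one freezes a suitable time close to $T$. We ask about the converse. *If the terminal values of solutions can be approximated without the COD, can their past be approximated as well?* We are not aware of earlier work on this question. We state our two theorems first and comment on them afterwards.

**Setting.** Throughout this article let $T,p\in(0,\infty)$, $\tau\in(0,T)$, $\kappa,L\in[1,\infty)$, and let $f\colon\mathbb R\to\mathbb R$ be $L$-Lipschitz continuous. Let the activation $a$ be either $y\mapsto\ln(1+e^y)$ or $y\mapsto\max\{y,\alpha y\}$ with $\alpha\in\mathbb R\setminus\{-1,1\}$.

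Let $\mathbf N_d$ be the set of all $\Phi=((W_k,B_k))_{k=1}^{H+1}$ with $H\in\mathbb N$, $W_k\in\mathbb R^{l_k\times l_{k-1}}$, $B_k\in\mathbb R^{l_k}$, $l_0=d$, and $l_{H+1}=1$. Let $\mathcal P(\Phi)=\sum_k l_k(l_{k-1}+1)$. Let $\mathcal R(\Phi)\colon\mathbb R^d\to\mathbb R$ be the composition of the maps $x\mapsto W_kx+B_k$, with $a$ applied componentwise after each but the last.

Let $\mathcal S_d(f)$ be the set of all $u\in C^{1,2}([0,T]\times\mathbb R^d,[-\kappa,\kappa])$ with
$$\tfrac{\partial}{\partial t}u=\Delta_xu+f(u).$$
For $s\in[0,T)$ and $\varepsilon>0$ let
$$\mathbf n_s(u,\varepsilon)=\inf\bigl\{\mathcal P(\mathbf U)\colon \mathbf U\in\mathbf N_{d+1},\ \|u-\mathcal R(\mathbf U)\|_{L^p([s,T]\times[0,1]^d)}\le\varepsilon\bigr\}.$$
A sequence $u_d\in\mathcal S_d(f)$, $d\in\mathbb N$, has *tractable terminal values* if there exists $c\in\mathbb R$ such that for all $d\in\mathbb N$, $\varepsilon\in(0,1]$ there exists $\mathbf G\in\mathbf N_d$ with
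$$\mathcal P(\mathbf G)\le cd^c\varepsilon^{-c}\qquad\text{and}\qquad\|u_d(T,\cdot)-\mathcal R(\mathbf G)\|_{L^p([0,1]^d)}\le\varepsilon.\tag{1.1}$$
Periodicity always refers to each of the space variables.

**Theorem 1.1.** *Let $u_d\in\mathcal S_d(f)$, $d\in\mathbb N$. Then there exists $c\in\mathbb R$ such that for all $d\in\mathbb N$, $\varepsilon\in(0,1]$*

*(i) it holds that $\mathbf n_\tau(u_d,\varepsilon)\le(2d)^{c\ln(2/\varepsilon)}$,*

*(ii) if the $u_d$ are $1$-periodic and have tractable terminal values, then*
$$\mathbf n_\tau(u_d,\varepsilon)\le c\,d^c\exp\bigl(c\,[\ln(2/\varepsilon)]^{3/2}\bigr),$$

*(iii) if in the situation of item (ii) the function $f$ is affine, then $\mathbf n_\tau(u_d,\varepsilon)\le cd^c\varepsilon^{-c}$.*

**Theorem 1.2.** *Let $\varepsilon_d\in(0,1]$, $d\in\mathbb N$, converge to $0$ and satisfy $\varepsilon_d\ge e^{-\sqrt d}$ for all large $d$. In each of the following cases there exist $c>0$ and $u_d\in\mathcal S_d(0)$, $d\in\mathbb N$, with the stated properties such that for all large $d$*
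$$\mathbf n_s(u_d,\varepsilon_d)\ge d^{\,c\ln(1/\varepsilon_d)}.\tag{1.2}$$

*(i) $s=\tau$, and the $u_d$ are $2$-periodic and have tractable terminal values.*

*(ii) $s=\tau$, and the $u_d$ are $1$-periodic.*

*(iii) $s=0$, and the $u_d$ are $1$-periodic and have tractable terminal values. In this case we assume that $\varepsilon_d\le d^{-6\max\{1,2/p\}}$ for all large $d$.*

Item (i) in Theorem 1.1 assumes no approximability of the data at all. It establishes quasi-polynomial tractability in the sense of Gnewuch & Woźniakowski [9], although $f$ need not be differentiable. By item (i) in Theorem 1.2, this bound is optimal up to the value of $c$ in the stated range of accuracies, even for tractable terminal values. This settles our question on the whole space. The lower bound holds for ANNs of any depth with arbitrary real weights; compare Grohs et al. [10] for lower bounds which rest on restrictions of the depth.

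Item (ii) in Theorem 1.1 shows that the torus behaves differently. There the exponent of $d$ does not depend on $\varepsilon$. Theorem 1.2, with $\varepsilon_d$ a negative power of $d$, shows that none of the three hypotheses of item (ii) can be dropped: $1$-periodicity, tractable terminal values, and $\tau>0$.

For non-affine $f$ the bound in item (ii) is not polynomial in $1/\varepsilon$, and we do not know whether the exponent $3/2$ can be replaced by $1$. Unlike [1], we assume bounded rather than polynomially growing solutions. As in [1], the results concern the existence of ANNs and not their training.

Hölder stability for backward parabolic problems is classical; see Agmon & Nirenberg [3] and, for semilinear systems, Chorfi & Yamamoto [6]. Convergent reconstruction methods for nonlinear problems are given by Nam [19] and Klibanov & Yagola [15]. These works do not bound the cost in high dimensions, and stability alone does not produce a small ANN.

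Our proof of item (ii) combines four known ideas:

- Carleman estimates with weights depending only on time (cf. Lees & Protter [16]);
- contractions derived from Carleman estimates (cf. Baudouin et al. [5]);
- Maurey's sampling argument [22];
- the telescoping sums of multilevel Picard methods [13].

The new step is to apply the Carleman estimate to an exact time-discrete form of the PDE with $n\approx\ln(1/\varepsilon)$ steps. The resulting operator is built from averages of translations and has condition number $O(\sqrt n)$ in every dimension. Chebyshev polynomials then let us halve the error while multiplying the size of the ANN by $e^{O(\sqrt n)}$. Since $O(n)$ halvings are needed, this gives the exponent $3/2$.

The proof of item (i) combines multilevel sampling with the squeezing idea behind approximate inertial manifolds (cf. Debussche & Temam [8]). The proof of Theorem 1.2 uses pseudo-dimensions, in the spirit of Maiorov & Ratsaby [17].

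Sections 2 and 3 collect the analytic estimates and the facts on ANNs that we need. Section 4 develops the sampling method on the torus. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6. Throughout, $C\in[1,\infty)$ denotes a constant which depends only on $T,\tau,p,\kappa,L,f,a$ and may change from line to line.

## 2 Estimates for heat semigroups and solutions of PDEs

In this section we record standard smoothing estimates in Lemma 2.1 and a discrete Carleman estimate in Lemma 2.2.

Let $Z$ be a standard normal vector in $\mathbb R^d$, let $P_t\varphi(x)=\mathbb E[\varphi(x+\sqrt{2t}Z)]$, and write $u(t)=u(t,\cdot)$. For $u\in\mathcal S_d(f)$, Itô's formula and the boundedness of $u$ and $f(u)$ give
$$u(t)=P_{t-s}u(s)+\int_s^tP_{t-r}f(u(r))\,dr,\qquad0\le s\le t\le T.\tag{2.1}$$

### 2.1 Smoothing estimates

**Lemma 2.1.** *Let $h>0$, $x,y\in\mathbb R^d$, $u\in\mathcal S_d(f)$, and let $z\colon\mathbb R^d\to\mathbb R$ be bounded and measurable. Then*

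*(i) $|\nabla P_hz(x)|^2\le(2h)^{-1}P_h(z^2)(x)$,*

*(ii) $|P_hz(x+y)-P_hz(x)|^2\le(e^{|y|^2/(2h)}-1)P_h(z^2)(x)$, and*

*(iii) $|u(t,x)-u(s,x)|\le C\sqrt{d(t-s)}$ for all $\tau\le s\le t\le T$.*

*Proof of Lemma 2.1.* We have $\nabla P_hz(x)=(2h)^{-1/2}\mathbb E[z(x+\sqrt{2h}Z)Z]$ and
$$P_hz(x+y)-P_hz(x)=\mathbb E\Bigl[z(x+\sqrt{2h}Z)\bigl(e^{\langle y,Z\rangle/\sqrt{2h}-|y|^2/(4h)}-1\bigr)\Bigr].$$
The Cauchy–Schwarz inequality yields items (i) and (ii).

By item (i) and (2.1), for $s\ge\tau$ the function $u(s)$ has Lipschitz constant at most $\kappa(2\tau)^{-1/2}+\sqrt{2T}\max_{[-\kappa,\kappa]}|f|$. Hence $|P_{t-s}u(s)-u(s)|\le C\sqrt{d(t-s)}$, and (2.1) gives item (iii). ∎

### 2.2 A discrete Carleman estimate

**Lemma 2.2.** *Let $P$ be a bounded self-adjoint operator on a real Hilbert space, let $n\in\mathbb N$, $r_k=\sqrt{1-k/n}$, and let $z_0,\dots,z_n$ be vectors with $z_0=z_n=0$. Then*
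$$\sum_{k=0}^{n-1}\|r_kz_{k+1}-Pz_k\|^2\ge\frac1n\sum_{k=1}^{n-1}\|z_k\|^2 .$$

*Proof of Lemma 2.2.* Since $P$ is self-adjoint, the mixed terms cancel in
$$\|r_kz_{k+1}-Pz_k\|^2-\|r_kz_k-Pz_{k+1}\|^2=r_k^2\bigl(\|z_{k+1}\|^2-\|z_k\|^2\bigr)+\|Pz_k\|^2-\|Pz_{k+1}\|^2.$$
Summed over $k\in\{0,\dots,n-1\}$, the right-hand side equals $\sum_{k=1}^{n-1}(r_{k-1}^2-r_k^2)\|z_k\|^2$, and $r_{k-1}^2-r_k^2=1/n$. ∎

## 3 A cost calculus for ANNs

We count neurons in circuits and pass to layered ANNs only at the end. Lemma 3.2 performs this passage. Lemma 3.3 assembles a space-time ANN from time slices, in the spirit of [1, Section 4].

### 3.1 Costs of functions

**Definition 3.1 (Cost).** Let $\mathfrak r(y)=\max\{y,0\}$, $\Omega\subseteq\mathbb R^m$, and $\varphi\colon\Omega\to\mathbb R$. The cost $\mathcal C(\varphi)\in\mathbb N_0\cup\{\infty\}$ is the least $N$ for which there exist *gates* $g_1,\dots,g_N\colon\mathbb R^m\to\mathbb R$ such that

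- each $g_i$ is either a *threshold gate* $x\mapsto\mathbb 1_{[b,\infty)}(x_l)$ or the composition of $a$ or $\mathfrak r$ with an affine function of $(x,g_1,\dots,g_{i-1})$, and
- $\varphi$ agrees on $\Omega$ with an affine function of $(x,g_1,\dots,g_N)$.

The following rules are immediate.

- It holds that $\mathcal C(\lambda\varphi+\psi)\le\mathcal C(\varphi)+\mathcal C(\psi)$ for $\lambda\in\mathbb R$, and $\mathcal C(\mathcal R(\Phi))\le\mathcal P(\Phi)$.
- For $\Omega=\mathbb R^m$ the cost is invariant under translations.
- If $\chi\colon\mathbb R\to\mathbb R$ is continuous and piecewise affine with $J$ break points, then $\mathcal C(\chi\circ\varphi)\le\mathcal C(\varphi)+J$.

In particular, *clipping* $\varphi$ to $[-\kappa,\kappa]$ costs two gates. Clipping does not increase the pointwise distance to a function with values in $[-\kappa,\kappa]$.

For $\eta\in(0,1]$ let $f_\eta$ be a piecewise affine interpolant of $f$ on $[-\kappa,\kappa]$, extended by constants, with at most $C/\eta$ break points and $|f-f_\eta|\le\eta$ on $[-\kappa,\kappa]$. It is $L$-Lipschitz continuous.

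**Lemma 3.2.** *Let $\varphi\colon\mathbb R^m\to\mathbb R$ be represented with $N\ge1$ gates. Then there exist $\Phi_j\in\mathbf N_m$, $j\in\mathbb N$, with $\mathcal P(\Phi_j)\le C(m+N)^3$ such that $\mathcal R(\Phi_j)\to\varphi$ pointwise and boundedly on bounded sets. If there are no threshold gates, the convergence is uniform on $\mathbb R^m$.*

*Proof of Lemma 3.2.* Each of $\mathrm{id}_{\mathbb R}$, $a$, $\mathfrak r$ is a uniform limit on $\mathbb R$ of functions $\lambda_1a(\beta_1y)+\lambda_2a(\beta_2y)$. For softplus this follows from $a(y)-a(-y)=y$ and $|a(jy)/j-\mathfrak r(y)|\le1/j$. In the other case it follows from $a(y)-a(-y)=(1+\alpha)y$ and $a(y)+a(-y)=|1-\alpha||y|$.

Suppose first that there are no threshold gates. Let the $i$-th layer evaluate $g_i$ and pass on $x,g_1,\dots,g_{i-1}$ through the identity. Replacing every unit by two $a$-neurons gives ANNs with $N$ hidden layers of width at most $2(m+N)$. Their realizations converge uniformly, because $\mathrm{id}_{\mathbb R}$, $a$, and $\mathfrak r$ are Lipschitz continuous.

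In general, first replace each threshold gate by $\mathfrak r(j(x_l-b)+1)-\mathfrak r(j(x_l-b))$. These functions have values in $[0,1]$ and converge pointwise to $\mathbb 1_{[b,\infty)}(x_l)$. ∎

### 3.2 From time slices to space-time ANNs

**Lemma 3.3.** *Let $u\in\mathcal S_d(f)$, $N\ge1$, $\delta\in(0,1]$, let*
$$\mathbf e(t)=\inf\bigl\{\|u(t)-\varphi\|_{L^2([0,1)^d)}\colon\mathcal C(\varphi)\le N\bigr\},$$
*and assume that $\int_\tau^T\mathbf e(t)^2\,dt\le\delta^2$. Then $\mathbf n_\tau(u,C\delta^{\min\{1,2/p\}})\le C(dN\delta^{-2})^3$.*

*Proof of Lemma 3.3.* By item (iii) in Lemma 2.1, $\mathbf e$ is continuous on $[\tau,T]$. Split $[\tau,T)$ into $J=\lceil d\delta^{-2}\rceil$ half-open intervals $I_j$ of equal length, and let $s_j$ minimize $\mathbf e$ on the closure of $I_j$. Choose a clipped $\varphi_j$ with $\mathcal C(\varphi_j)\le N+2$ and $\|u(s_j)-\varphi_j\|_{L^2}\le\mathbf e(s_j)+\delta$. Item (iii) in Lemma 2.1 gives $\|u(t)-\varphi_j\|_{L^2}\le\mathbf e(t)+C\delta$ for $t\in I_j$.

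Hence $V(t,x)=\sum_j\mathbb 1_{I_j}(t)\varphi_j(x)$ has $L^2$-error at most $C\delta$. Since $|u-V|\le2\kappa$, its $L^p$-error is at most $C\delta^{\min\{1,2/p\}}$.

For $b\in\{0,1\}$ and $|y|\le\kappa$ we have $by=\mathfrak r(y+\kappa(2b-1))-\kappa b$. Therefore $\mathcal C(V)\le J(N+5)$. Lemma 3.2 and dominated convergence give the claim. ∎

## 4 Multilevel approximations for fixed-point equations on the torus

The two main results of this section are Lemma 4.2 and Lemma 4.3. The first approximates almost fixed points of contractions whose linear part can be sampled. The second provides the linear part that we use for the backward problem.

Let $\mathcal H=L^2(\mathbb R\times(\mathbb R^d/\mathbb Z^d))$ with norm $\|\cdot\|$. We represent its elements by Borel functions $z(t,x)$ which are $1$-periodic in $x$. Let $\mathcal C^*(z)$ be the least $N$ such that $z$ has a representative for which all functions
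$$[0,1)^d\ni x\mapsto z(t,x+y),\qquad t\in\mathbb R,\ y\in\mathbb R^d,$$
have cost at most $N$. Then $\mathcal C^*$ is subadditive and does not increase under multiplication by bounded Borel functions of $t$.

### 4.1 Sampling of averages of shifts

A *shift* is an operator on $\mathcal H$ of the form
$$(Ez)(t,x)=\beta(t)\,z(t+s,x+y(t)),$$
where $s\in\mathbb R$ and where $\beta\colon\mathbb R\to[-1,1]$ and $y\colon\mathbb R\to\mathbb R^d$ are Borel. Shifts have norm at most $1$, do not increase $\mathcal C^*$, and are closed under composition.

We say that a linear operator $K$ on $\mathcal H$ has *mass at most $m$* if for all $z\in\mathcal H$
$$Kz\in m\cdot\overline{\operatorname{conv}}\{Ez\colon E\text{ is a shift}\}.$$
This implies $\|K\|\le m$. The closed convex hull above is symmetric and is mapped into itself by every shift. Hence mass bounds add under sums, multiply under compositions, and scale by $|\lambda|$ under multiplication by $\lambda\in\mathbb R$.

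An expectation of random shifts has mass at most $1$, by Fubini's theorem and the Hahn–Banach theorem. The choice $y(t)=\sqrt{2\sigma(t)}Z$ shows that this applies to
$$z\mapsto\bigl(t\mapsto\beta(t)P_{\sigma(t)}z(t+s)\bigr)$$
for every Borel function $\sigma\ge0$, and to averages of such operators.

**Lemma 4.1 (Maurey).** *Let $K$ have mass at most $m$, let $z\in\mathcal H$, and let $N\in\mathbb N$. Then there exists $z'\in\mathcal H$ with $\mathcal C^*(z')\le N\mathcal C^*(z)$ and $\|Kz-z'\|\le2mN^{-1/2}\|z\|$.*

*Proof of Lemma 4.1.* Approximate $Kz$ within $mN^{-1/2}\|z\|$ by a finite convex combination of vectors $mEz$. Draw $N$ of these vectors independently according to the convex weights. Their average has root mean square distance at most $mN^{-1/2}\|z\|$ from the convex combination. Some realization of the average is therefore a suitable $z'$. ∎

### 4.2 Multilevel approximations for almost fixed points

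**Lemma 4.2.** *Let $\Lambda\ge2$, $Q\ge1$, $R>0$, $J\in\mathbb N$. Let $K$ be a linear operator on $\mathcal H$ with $\|K\|\le1/4$ such that for all $z\in\mathcal H$, $j\in\mathbb N$ there exists $z'\in\mathcal H$ with*
$$\|Kz-z'\|\le2^{-j}\|z\|\qquad\text{and}\qquad\mathcal C^*(z')\le\Lambda^j\mathcal C^*(z).\tag{4.1}$$
*Let $F\colon\mathcal H\to\mathcal H$ be $1$-Lipschitz continuous with $\mathcal C^*(F(z))\le\mathcal C^*(z)+Q$ for all $z$. Let $v\in\mathcal H$ satisfy*
$$\max\{\|v\|,\|F(0)\|\}\le R\qquad\text{and}\qquad\|v-KF(v)\|\le R2^{-J-2}.$$
*Then there exists $v_J\in\mathcal H$ with $\|v-v_J\|\le R2^{-J}$ and $\mathcal C^*(v_J)\le Q\Lambda^{9J}$.*

*Proof of Lemma 4.2.* Starting from $v_0=0$, we construct $v_0,\dots,v_J$ with
$$\|v-v_m\|\le R2^{-m}\qquad\text{and}\qquad\mathcal C^*(v_m)+Q\le Q\Lambda^{9m}.$$
Let $m<J$ and let $v_0,\dots,v_m$ be given. Put $z_0=F(v_0)$ and $z_i=F(v_i)-F(v_{i-1})$ for $1\le i\le m$. Then $\sum_{i=0}^m z_i=F(v_m)$, $\|z_i\|\le3R2^{-i}$, and $\mathcal C^*(z_i)\le2Q\Lambda^{9i}$.

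Choose $z_i'$ by (4.1) with $j=2(m-i)+6$ and put $v_{m+1}=\sum_{i=0}^mz_i'$. Then
$$\|v-v_{m+1}\|\le R2^{-J-2}+\tfrac14\|v-v_m\|+3R\sum_{i=0}^m2^{-i-2(m-i)-6}\le\bigl(\tfrac18+\tfrac14+\tfrac18\bigr)R2^{-m}$$
and
$$\mathcal C^*(v_{m+1})+Q\le Q+2Q\sum_{i=0}^m\Lambda^{2(m-i)+6+9i}\le5Q\Lambda^{9m+6}\le Q\Lambda^{9(m+1)}.\qquad∎$$

### 4.3 A left inverse for the weighted heat operator

**Lemma 4.3.** *Let $n\ge2$, $h=T/n$, and $r_k=\sqrt{1-k/n}$. Put $r(t)=r_k$ for $t\in[kh,(k+1)h)$, $0\le k<n$. Let $\Pi$ be multiplication by $\mathbb 1_{[h,T)}(t)$ on $\mathcal H$, and let*
$$(Dz)(t)=\mathbb 1_{[0,T)}(t)\bigl[r(t)(\Pi z)(t+h)-P_h(\Pi z)(t)\bigr].$$
*Then*

*(i) there exists a linear operator $D^+$ with $D^+D=\Pi$ and $\|D^+\|\le\sqrt n$, and*

*(ii) for every $m\in\mathbb N$ there exists $B_m$ of mass at most $9^m$ with $\|D^+-B_m\|\le2^{1-m/\sqrt n}\sqrt n$.*

*Proof of Lemma 4.3.* The operator $P_h$ is self-adjoint on $L^2(\mathbb R^d/\mathbb Z^d)$. Apply Lemma 2.2 to $z_k=(\Pi z)(s+kh)$ and integrate over $s\in[0,h)$. This gives $\|Dz\|^2\ge\|\Pi z\|^2/n$.

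Both $D$ and its adjoint
$$(D^*z)(t)=\mathbb 1_{[h,T)}(t)\bigl[r(t-h)z(t-h)-P_hz(t)\bigr]$$
have mass at most $2$. Hence $A=D^*D$ has mass at most $4$, and its restriction to $\Pi\mathcal H$ has spectrum in $[1/n,4]$. Let $A^{-1}$ be the inverse of this restriction and put $D^+=A^{-1}D^*$. Then $D^+D=\Pi$ and $D^+(D^+)^*=A^{-1}\Pi$. This proves item (i).

Let $\mathsf T_m$ be the Chebyshev polynomials of the first kind and put
$$\ell(y)=1+\frac1{2n}-\frac y2,\qquad\rho_m(y)=\frac{\mathsf T_m(\ell(y))}{\mathsf T_m(\ell(0))},\qquad q_m(y)=\frac{1-\rho_m(y)}y,\qquad B_m=q_m(A)D^*.$$
Since $\rho_m(0)=1$, the function $q_m$ is a polynomial. The map $\ell$ sends $[1/n,4]$ into $[-1,1]$, and
$$\mathsf T_m(\ell(0))\ge\tfrac12\bigl(\ell(0)+\sqrt{\ell(0)^2-1}\bigr)^m\ge\tfrac12(1+n^{-1/2})^m\ge2^{m/\sqrt n-1}.$$
As $D^+-B_m=\rho_m(A)D^+$, the spectral theorem yields the norm bound in item (ii).

For a polynomial $q(y)=\sum_i c_iy^i$ write $[q]=\sum_i|c_i|4^i$. This norm is submultiplicative, and $q(A)$ has mass at most $[q]$. From $[\ell]\le4$ and $\mathsf T_{m+1}(y)=2y\mathsf T_m(y)-\mathsf T_{m-1}(y)$ we obtain $[\mathsf T_m\circ\ell]\le9^m$ by induction. Since $\mathsf T_m(\ell(0))\ge1$, it follows that $[q_m]\le9^m/4$. Thus $B_m$ has mass at most $9^m$. ∎

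## 5 ANN approximations for solutions of semilinear heat PDEs at positive times

Theorem 5.1 is the quantitative backward result on the torus. Proposition 5.3 is the result for arbitrary initial values on the whole space. In Subsection 5.3 we derive Theorem 1.1 from them.

### 5.1 Periodic solutions with approximable terminal values

**Theorem 5.1.** *There exists $C$ with the following property. Let $d,n\in\mathbb N$ with $n\ge C$, let $u\in\mathcal S_d(f)$ be $1$-periodic, and let $\mathbf G\in\mathbf N_d$. Assume that the clipped realization $g$ of $\mathbf G$ satisfies $\|u(T)-g\|_{L^2([0,1]^d)}\le e^{-6n}$. Then there exists $V\in\mathcal H$ with*
$$\|u-V\|_{L^2([\tau,T]\times[0,1]^d)}\le e^{-n/C}\qquad\text{and}\qquad\mathcal C^*(V)\le(d+\mathcal P(\mathbf G))\exp(Cn^{3/2}).$$
*If $f$ is affine, then $n^{3/2}$ can be replaced by $n$.*

*Proof of Theorem 5.1.* Let $\tilde g$ be the $1$-periodic extension of $g|_{[0,1)^d}$. For $x,y\in[0,1)^d$ the fractional part of $x_l+y_l$ equals $x_l+y_l-\mathbb 1_{[1-y_l,\infty)}(x_l)$. Hence every translate of $\tilde g$ has cost at most $d+\mathcal P(\mathbf G)+2$ on $[0,1)^d$.

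We use the notation of Lemma 4.3 and assume that $n\ge\max\{64L^2T^2,4T/\tau\}$.

*Step 1: the weighted equation.* For $0\le k<n$ put $w_k=\prod_{i=0}^{k-1}r_i^{-1}$, and let $w(t)=w_k$ on $[kh,(k+1)h)$. Then $w$ is nondecreasing, $w_0=w_1=1$, and
$$\exp\Bigl(\frac{k(k-1)}{4n}\Bigr)\le w_k\le\Bigl(\frac{n^n}{n!}\Bigr)^{1/2}\le e^{n/2}.\tag{5.1}$$
Let $v=\mathbb 1_{[h,T)}wu\in\mathcal H$. For $t\in[0,h)$ we have $(Dv)(t)=u(t+h)$. For $t\in[h,T)$ we have
$$(Dv)(t)=w(t)\Bigl[\int_t^{\min\{t+h,T\}}P_{t+h-s}f(u(s))\,ds-\mathbb 1_{[T-h,T)}(t)P_{t+h-T}u(T)\Bigr].\tag{5.2}$$
Indeed, if $t<T-h$, then $r_kw_{k+1}=w_k$ gives $(Dv)(t)=w(t)[u(t+h)-P_hu(t)]$, and (2.1) applies. If $t\ge T-h$, then $(Dv)(t)=-w(t)P_hu(t)$, and we apply $P_{t+h-T}$ to (2.1) on $[t,T]$.

*Step 2: the fixed-point map.* Let $\tilde f=f_{e^{-n}}$ and define
$$F(z)(t)=\mathbb 1_{[h,T)}(t)\frac{w(t)}L\tilde f\Bigl(\frac{z(t)}{w(t)}\Bigr)+\mathbb 1_{[T,T+h)}(t)\frac{w_{n-1}}{Lh}\tilde g,$$
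$$(Mz)(t)=\mathbb 1_{[h,T)}(t)\,L\int_t^{\min\{t+h,T\}}\frac{w(t)}{w(s)}P_{t+h-s}z(s)\,ds-\mathbb 1_{[T-h,T)}(t)\,Lh\,P_{t+h-T}z(t+h).$$
The map $F$ is $1$-Lipschitz continuous. It satisfies $\mathcal C^*(F(z))\le\mathcal C^*(z)+Q$ with $Q=d+\mathcal P(\mathbf G)+Ce^n$. Since $w(t)\le w(s)$ for $t\le s$, the operator $M$ has mass at most $2Lh\le1/(4\sqrt n)$. Hence $K=D^+M$ satisfies $\|K\|\le1/4$.

Let $j\in\mathbb N$ and $m=j\lceil\sqrt n\rceil$. By Lemma 4.3, $\|K-B_mM\|\le2^{-j-1}$, and $B_mM$ has mass at most $9^m/4$. Lemma 4.1 with $N=4^j81^m$ approximates $B_mMz$ within $2^{-j-1}\|z\|$. This proves (4.1) with
$$\Lambda=4\cdot81^{\lceil\sqrt n\rceil}.$$

*Step 3: the residual.* The function $Dv-MF(v)$ vanishes for $t\notin[0,T)$. For $t\in[0,h)$ its spatial $L^2$-norm is at most $\kappa$. For $t\in[h,T)$, (5.1) and (5.2) bound this norm by $e^{n/2}(he^{-n}+e^{-6n})\le T+1$. Since $v=D^+Dv$, we obtain
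$$\|v-KF(v)\|=\|D^+(Dv-MF(v))\|\le C\sqrt n .$$
Moreover, $\|v\|+\|F(0)\|\le C\sqrt n\,e^{n/2}$.

For large $n$, Lemma 4.2 therefore applies with $R=n4^n$ and $J=2n$. It provides $v_J$ with $\|v-v_J\|\le n$ and
$$\mathcal C^*(v_J)\le Q\Lambda^{18n}\le(d+\mathcal P(\mathbf G))\exp(Cn^{3/2}).$$
Put $V=\mathbb 1_{[\tau,T)}v_J/w$. For $t\in[\tau,T)$ we have $\lfloor t/h\rfloor-1\ge n\tau/(2T)$. Hence (5.1) gives
$$\|u-V\|_{L^2([\tau,T]\times[0,1]^d)}\le n\exp\bigl(-n\tau^2/(16T^2)\bigr).$$
This proves the first assertion.

*Step 4: affine nonlinearities.* Let $f(y)=\lambda y+\lambda_0$. Then $u(t)=e^{\lambda t}P_tu(0)+b(t)$ with $b(t)=\lambda_0\int_0^te^{\lambda s}\,ds$. Consider the polynomial
$$q(y)=\sum_{i=n}^{4n}\binom{4n}iy^{i-n}(1-y)^{4n-i}.$$
The absolute values of its coefficients sum to at most $3^{4n}\le e^{5n}$. Hence $(Bz)(t)=\mathbb 1_{[\tau,T)}(t)P_tq(P_h)z(t)$ has mass at most $e^{5n}$.

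For $y\in[0,1]$, the number $1-y^nq(y)$ is the probability that a binomial variable with parameters $4n$ and $y$ is less than $n$. By Hoeffding's inequality it is at most $e^{-n/2}$ if $y\ge1/2$. Therefore
$$\sup_{y\in[0,1]}y^{n\tau/T}\,|1-y^nq(y)|\le\max\{2^{-n\tau/T},e^{-n/2}\}.$$
Since $P_T=P_h^n$, the spectral theorem shows that $P_tq(P_h)P_Tu(0)$ is within $\kappa e^{-n/C}$ of $P_tu(0)$ in $L^2$ for all $t\ge\tau$.

On $[\tau,T)$, the function $z=\mathbb 1_{[\tau,T)}e^{-\lambda T}(\tilde g-b(T))$ is within $Ce^{-6n}$ of $P_Tu(0)$. Apply Lemma 4.1 to $B$ and $z$ with $N=\lceil e^{12n}\rceil$. The resulting $z'$ is within $Ce^{-n/C}$ of $t\mapsto P_tu(0)$ in $L^2([\tau,T]\times[0,1]^d)$. The function $V=\mathbb 1_{[\tau,T)}(e^{\lambda t}z'+b)$ has the required properties. ∎

### 5.2 Solutions with arbitrary initial values

Let $X$ be uniformly distributed on $[0,1]^d$ and independent of $Z$. For $\sigma\ge0$ write $\|\varphi\|_\sigma^2=\mathbb E[|\varphi(X+\sqrt{2\sigma}Z)|^2]$. If $Z'$ is a further independent standard normal vector, then
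$$\|P_s\varphi\|_\sigma^2\le\mathbb E\bigl[\|\varphi(\cdot+\sqrt{2s}Z')\|_\sigma^2\bigr]=\|\varphi\|_{\sigma+s}^2.\tag{5.3}$$
The next lemma approximates the short-time heat flow of an arbitrary function with fixed relative accuracy.

**Lemma 5.2.** *Let $n\in\mathbb N$, $h=\tau/n$, $\sigma\in[0,T]$, and $\delta\ge2\kappa2^{-n}$. Let $z\colon\mathbb R^d\to[-2\kappa,2\kappa]$ be measurable with $\|z\|_{\sigma+h}\le\delta$. Then there exists $\psi\colon\mathbb R^d\to\mathbb R$ with $\|P_hz-\psi\|_\sigma\le\delta/8$ and $\mathcal C(\psi)\le(2d)^{Cn}$.*

*Proof of Lemma 5.2.* Put $g=P_hz$ and $Y=X+\sqrt{2\sigma}Z$. Choose $R=C(n+d)$ such that $\mathbb P(Y\notin[-R,R)^d)\le10^{-4}4^{-n}$. Divide $[-R,R)$ into half-open intervals of length at most $\sqrt{h/d}/32$. Together with the two remaining half-lines, this can be done with $J\le C(nd)^2$ intervals.

On every bounded cell of the product partition let $\bar g$ be the value of $g$ at the lower corner. On unbounded cells let $\bar g=0$. Item (ii) in Lemma 2.1 and (5.3) give
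$$\|g-\bar g\|_\sigma\le(e^{1/2048}-1)^{1/2}\delta+2\kappa\cdot10^{-2}2^{-n}\le\delta/16 .$$

The coordinates of $Y$ are independent. Each is the sum of a uniform and an independent normal variable, so it satisfies a Poincaré inequality with constant $\pi^{-2}+2\sigma\le1+2T$. Let $g=\sum_{S\subseteq\{1,\dots,d\}}g_S$ be the orthogonal Hoeffding decomposition with respect to the law of $Y$ (see [21, Section 8.3]). With $\operatorname{Var}_i$ denoting the variance in the $i$-th coordinate, item (i) in Lemma 2.1 gives
$$\sum_S|S|\,\|g_S\|_\sigma^2=\sum_{i=1}^d\mathbb E[\operatorname{Var}_ig(Y)]\le(1+2T)\,\mathbb E[|\nabla g(Y)|^2]\le\frac{(1+2T)\delta^2}{2h}.$$
Let $k=\lceil128(1+2T)/h\rceil\le Cn$ and $\psi=\sum_{|S|\le k}\bar g_S$. Then
$$\|g-\psi\|_\sigma\le\Bigl\|\sum_{|S|>k}g_S\Bigr\|_\sigma+\|g-\bar g\|_\sigma\le\delta/8 .$$

Put $l=\min\{k,d\}$. The function $\psi$ is a linear combination of conditional expectations of $\bar g$ given at most $l$ coordinates. It is therefore a linear combination of at most $(1+dJ)^l\le(Cnd)^{3l}$ functions
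$$\prod_{i\in S}\mathbb 1_{I_i}(x_i)=\mathfrak r\Bigl(\sum_{i\in S}\mathbb 1_{I_i}(x_i)-|S|+1\Bigr),$$
where $|S|\le l$ and the $I_i$ are intervals of the partition. Each of them has cost at most $2d+1$.

Finally, $n^l\le d^le^n$. This is clear for $n\le d$, and otherwise $(n/d)^l\le(n/d)^d\le e^n$. Since $l\le Cn$, the cost bound follows. ∎

**Proposition 5.3.** *Let $u\in\mathcal S_d(f)$, $t_*\in[\tau,T]$, and $n\in\mathbb N$ with $n\ge16L\tau$. Then there exists $\varphi$ with $\|u(t_*)-\varphi\|_{L^2([0,1]^d)}\le2\kappa2^{-n}$ and $\mathcal C(\varphi)\le(2d)^{Cn}$.*

*Proof of Proposition 5.3.* Put $h=\tau/n$, $t_j=t_*-\tau+jh$, $\delta_j=2\kappa2^{-j}$, $\tilde f=f_{2^{-n}}$, and $|\varphi|_t=\|\varphi\|_{t_*-t}$. Let $Q=(2d)^{Cn}$ bound both the number of break points of $\tilde f$ and the cost in Lemma 5.2 increased by $2$.

For $j=0,\dots,n$ we construct measurable $\varphi_j\colon[t_j,t_*]\times\mathbb R^d\to[-\kappa,\kappa]$ such that for all $t\in[t_j,t_*]$
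$$|u(t)-\varphi_j(t)|_t\le\delta_j\qquad\text{and}\qquad\mathcal C(\varphi_j(t))\le Q16^{4j}.\tag{5.4}$$
The case $j=n$ proves the proposition.

Take $\varphi_0=0$. Let $j<n$, let $\varphi_0,\dots,\varphi_j$ be given, and fix $t\in[t_{j+1},t_*]$. Let $\mathcal U$ be uniformly distributed on $[0,h]$ and independent of $Z'$. For $0\le i\le j$ define the random functions
$$\Xi_i(x)=\varphi_i(t-h,x+\sqrt{2h}Z')+h\tilde f\bigl(\varphi_i(t-\mathcal U,x+\sqrt{2\mathcal U}Z')\bigr).$$
Since $\Xi_0=h\tilde f(0)$, identity (2.1) on $[t-h,t]$ reads
$$u(t)=h\tilde f(0)+\sum_{i=1}^j\mathbb E[\Xi_i-\Xi_{i-1}]+P_h\bigl[(u-\varphi_j)(t-h)\bigr]+\int_{t-h}^tP_{t-s}\bigl[f(u(s))-\tilde f(\varphi_j(s))\bigr]ds .$$
We treat the three nonconstant terms in turn, using $Lh\le1/16$.

- By (5.3) and (5.4), $(\mathbb E[|\Xi_i-\Xi_{i-1}|_t^2])^{1/2}\le3(1+Lh)\delta_i\le4\delta_i$. Hence some realization of an average of $16^{j-i+3}$ independent copies approximates $\mathbb E[\Xi_i-\Xi_{i-1}]$ within $2^{-(j-i)}\delta_j/16$. These errors sum to at most $\delta_j/8$.
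- Lemma 5.2 approximates $P_h[(u-\varphi_j)(t-h)]$ within $\delta_j/8$.
- The integral has norm at most $h(L\delta_j+2^{-n})\le\delta_j/8$, and we omit it.

Add these approximations and the constant term, and clip the sum. This gives $\phi_t$ with $|u(t)-\phi_t|_t\le3\delta_j/8<\delta_{j+1}$. Every realization of $\Xi_i-\Xi_{i-1}$ has cost at most $6Q16^{4i}$. Hence
$$\mathcal C(\phi_t)\le Q+6Q\sum_{i=1}^j16^{j-i+3+4i}\le Q16^{4(j+1)}.$$

The map $s\mapsto|u(s)-\phi_t|_s$ is continuous. Indeed, $u$ is continuous, $u$ and $\phi_t$ are bounded, and the density $P_{t_*-s}\mathbb 1_{[0,1]^d}$ depends continuously on $s$ in $L^1$. Thus $\phi_t$ has error less than $\delta_{j+1}$ on a neighbourhood of $t$. Finitely many such neighbourhoods cover $[t_{j+1},t_*]$. This yields a function $\varphi_{j+1}$ which is piecewise constant in time and satisfies (5.4). ∎

### 5.3 Proof of Theorem 1.1

For item (i), Proposition 5.3 verifies the hypothesis of Lemma 3.3 for all large $n$, with $N=(2d)^{Cn}$ and $\delta=2\kappa\sqrt T2^{-n}$. We take $n=\lceil c'\ln(2/\varepsilon)\rceil$ with a sufficiently large constant $c'$.

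For items (ii) and (iii), observe that an $L^p$-error of at most $\eta$ becomes an $L^2$-error of at most $C\eta^{\min\{1,p/2\}}$ after clipping. Hence (1.1) provides $\mathbf G$ as required in Theorem 5.1, with $\mathcal P(\mathbf G)\le c_1d^{c_1}e^{c_1n}$ and $c_1$ independent of $d$ and $n$. The time slices of the resulting $V$ verify the hypothesis of Lemma 3.3 with $N=1+\mathcal C^*(V)$ and $\delta=e^{-n/C}$. The choice $n=\lceil c'\ln(2/\varepsilon)\rceil$ again gives the claimed bounds. ∎

## 6 Lower bounds for space-time ANN approximations

The solutions in Theorem 1.2 are products of two solutions in separate groups of variables. One factor is hard to approximate (Lemma 6.2). In cases (i) and (iii) the other factor is not small at early times, but is exponentially small in $d$ at time $T$. In this section clipping refers to the interval $[-1,1]$.

### 6.1 Covering numbers for ANNs

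**Lemma 6.1.** *Let $W\in\mathbb N$, $\gamma\in(0,1]$, and let $\mu$ be a probability measure on $\mathbb R^{d+1}$. Then the set of clipped realizations of all $\mathbf U\in\mathbf N_{d+1}$ with $\mathcal P(\mathbf U)\le W$ contains a $\gamma$-net $\mathcal V$ in $L^2(\mu)$ with $|\mathcal V|\le\exp(CW^C/\gamma)$.*

*Proof of Lemma 6.1.* There are at most $2^W$ architectures. For each of them, the realizations form a class of pseudo-dimension $m\le CW^C$. For piecewise affine activations this is proved in [4].

For softplus we use the theorem of Karpinski & Macintyre [14]. It bounds the VC dimension of a family of sets defined by a Pfaffian inequality by a polynomial in the number of parameters, the length of the Pfaffian chain, and the degrees. Here the functions $1/(1+e^{-y})$ and $\ln(1+e^y)$, evaluated at the successive pre-activations, form a Pfaffian chain in the inputs and parameters. It has length at most $2W$ and degree at most $CW$. The output is a quadratic polynomial in the chain and the parameters.

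Clipping does not increase the pseudo-dimension. By Haussler [11], a class of $[0,1]$-valued functions of pseudo-dimension $m$ contains an $\eta$-net in $L^1(\mu)$ with at most $e(m+1)(2e/\eta)^m$ elements. We rescale the clipped realizations to $[0,1]$, take $\eta=\gamma^2/4$, and form the union over all architectures. ∎

### 6.2 Solutions generated by Boolean functions

Every $\Gamma\colon\{-1,1\}^m\to[-1,1]$ has a multilinear extension $\Gamma(z)=\sum_S\hat\Gamma(S)\prod_{i\in S}z_i$ with $|\hat\Gamma(S)|\le1$. For $z\in[-1,1]^m$ it equals $\mathbb E[\Gamma(\zeta)]$, where the $\zeta_i$ are independent signs with means $z_i$ (see [21]). Hence for every $\xi>0$ the function
$$v_{\Gamma,\xi}(t,y)=\Gamma\bigl(e^{-\xi^2t}\sin(\xi y_1),\dots,e^{-\xi^2t}\sin(\xi y_m)\bigr)$$
is a smooth $[-1,1]$-valued solution of the linear heat equation.

From now on let $d\ge2$, $m=\lfloor d/2\rfloor$, $l=d-m$, and $\theta=2^{-1/2}e^{-4\pi^2T}$. We write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^l\times\mathbb R^m$.

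**Lemma 6.2.** *Let $s\in[0,T)$, $k\in\{1,\dots,m\}$, and let $\mu$ be the uniform distribution on $[s,T]\times[0,1]^d$. Let $\phi\in C([0,T]\times\mathbb R^l,[-1,1])$ satisfy $\beta=\int|\phi|\,d\mu>0$, and put $\gamma=\beta\theta^k/8$. Then there exists $\Gamma\colon\{-1,1\}^m\to\{-1,1\}$ with the following property. Every $\mathbf U\in\mathbf N_{d+1}$ whose clipped realization is within $\gamma$ of $\phi(t,x)v_{\Gamma,2\pi}(t,y)$ in $L^2(\mu)$ satisfies*
$$C\,\mathcal P(\mathbf U)^C\ge\gamma^3\binom mk .$$

*Proof of Lemma 6.2.* Let $N=\binom mk$, let $S$ range over the $k$-element subsets of $\{1,\dots,m\}$, and put $\operatorname{sgn}(0)=1$. The functions
$$e_S=\operatorname{sgn}(\phi(t,x))\prod_{i\in S}\bigl(\sqrt2\sin(2\pi y_i)\bigr)$$
are orthonormal in $L^2(\mu)$. For independent uniform signs $\sigma=(\sigma_S)$ put
$$Q_\sigma(\zeta)=N^{-1/2}\sum_S\sigma_S\prod_{i\in S}\zeta_i,\qquad\Gamma_\sigma=\operatorname{sgn}Q_\sigma,\qquad u_\sigma=\phi\,v_{\Gamma_\sigma,2\pi},\qquad\Psi_\sigma=N^{-1/2}\sum_S\sigma_Se_S .$$
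Let $\zeta$ be uniformly distributed on $\{-1,1\}^m$. Integration in $y$ gives
$$\langle u_\sigma,\Psi_\sigma\rangle=\mathbb E_\zeta[|Q_\sigma(\zeta)|]\int|\phi|\,\bigl(2^{-1/2}e^{-4\pi^2t}\bigr)^k\,d\mu\ge\beta\theta^k\,\mathbb E_\zeta[|Q_\sigma(\zeta)|].$$
For fixed $\zeta$, the variable $Q_\sigma(\zeta)$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality its first absolute moment is at least $3^{-1/2}$. Thus $\mathbb E_\sigma[\langle u_\sigma,\Psi_\sigma\rangle]\ge4\gamma$.

Let $W_\sigma$ be the least number of parameters of an ANN whose clipped realization is within $\gamma$ of $u_\sigma$, and let $W=\max_\sigma W_\sigma$. We may assume that $W<\infty$. Let $\mathcal V$ be the net from Lemma 6.1. Every $u_\sigma$ is within $2\gamma$ of $\mathcal V$, and $\|\Psi_\sigma\|_{L^2(\mu)}=1$. Bessel's inequality gives $\sum_S\langle V,e_S\rangle^2\le1$ for all $V\in\mathcal V$. The maximal inequality for Rademacher sums therefore yields
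$$2\gamma\le\mathbb E_\sigma\Bigl[\max_{V\in\mathcal V}\langle V,\Psi_\sigma\rangle\Bigr]\le\sqrt{2N^{-1}\ln|\mathcal V|}.$$
Hence $CW^C\ge\gamma^3N$. We take $\Gamma=\Gamma_\sigma$ for a $\sigma$ with $W_\sigma=W$. ∎

### 6.3 Proof of Theorem 1.2

Put $\varrho=\min\{1,p/2\}$. It suffices to treat large $d$, as we may take $u_d=0$ for the remaining ones.

*Step 1: the factor $\phi$.* In each case we choose a solution $\phi$ of the linear heat equation such that $\beta\ge\varepsilon_d^{\varrho/2}$ for large $d$.

In case (i) let $t_1=(\tau+T)/2$. Fix an odd multiple $\xi$ of $\pi$ so large that $b=e^{-\xi^2T}$ satisfies $(2/\xi)e^{-\xi^2t_1}\ge3b$. Let $\phi=v_{\Gamma_0,\xi}$, where $\Gamma_0\colon\{-1,1\}^l\to\{0,1\}$ is the indicator function of $\{\sum_i\zeta_i\ge2bl\}$. At time $T$ all means are at most $b$, so Hoeffding's inequality gives
$$0\le\phi(T,x)\le e^{-b^2l/2}\qquad\text{for all }x\in\mathbb R^l.$$
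On the other hand, $\int_0^1\sin(\xi x)\,dx=2/\xi$. Multilinearity and Hoeffding's inequality show for $t\le t_1$ that
$$\int_{[0,1]^l}\phi(t,x)\,dx=\Gamma_0\bigl(\tfrac2\xi e^{-\xi^2t},\dots,\tfrac2\xi e^{-\xi^2t}\bigr)\ge1-e^{-b^2l/2}.$$
Hence $\beta\ge1/4$ for large $d$.

In case (ii) let $\phi=1$.

In case (iii) let $\phi(t,x)=e^{-4\pi^2d^2t}\sin(2\pi dx_1)$. Then $\beta\ge d^{-2}/C\ge d^{-3}\ge\varepsilon_d^{\varrho/2}$ for large $d$.

*Step 2: the lower bound.* Let
$$k=\Bigl\lfloor\frac{\varrho\ln(1/\varepsilon_d)}{4\ln(1/\theta)}\Bigr\rfloor .$$
For large $d$ we have $1\le k\le\sqrt d$, $k\ge\ln(1/\varepsilon_d)/C$, and $\gamma\ge\varepsilon_d^{3\varrho/4}/8\ge\varepsilon_d$. Let $u_d=\phi\,v_{\Gamma,2\pi}$ with $\Gamma$ from Lemma 6.2. The two factors depend on separate space variables, so $u_d\in\mathcal S_d(0)$. It has the required periodicity.

If $\mathbf U$ has $L^p$-error at most $\varepsilon_d$, then its clipped realization has $L^2(\mu)$-error at most $C\varepsilon_d^{\varrho}$. For large $d$ this is at most $\gamma$. Lemma 6.2 gives
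$$C\,\mathcal P(\mathbf U)^C\ge\varepsilon_d^3\,(m/k)^k\ge\varepsilon_d^3\,d^{k/3}.$$
Since $k\ge\ln(1/\varepsilon_d)/C$, this proves (1.2).

*Step 3: the terminal values in cases (i) and (iii).* We show that for every $\varepsilon\in(0,1]$ there exists $\mathbf G\in\mathbf N_d$ with $\mathcal P(\mathbf G)\le(2d/\varepsilon)^C$ and
$$|u_d(T,x)-\mathcal R(\mathbf G)(x)|\le\varepsilon(1+|x|)\qquad\text{for all }x\in\mathbb R^d.\tag{6.1}$$
This is the global form of approximability which [1] requires of initial values. Applied with $\varepsilon/(1+\sqrt d)$ in place of $\varepsilon$, it implies (1.1).

By Step 1 there exists $c_0>0$, independent of $d$, with $\sup_x|u_d(T,x)|\le e^{-c_0d}$. If $\varepsilon\ge e^{-c_0d}$, we take an ANN with realization $0$. Otherwise $2^d\le\varepsilon^{-C}$. In this case we use the expansion
$$u_d(T,x)=\sum_{S\subseteq\{1,\dots,d\}}c_S\prod_{i\in S}\sin(\xi_ix_i),\qquad|c_S|\le1,\quad0<\xi_i\le Cd .$$

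Let $\eta=\varepsilon2^{-d}/(4d)$. On $[-3/\varepsilon,3/\varepsilon]$ approximate each sine within $\eta$ by a $[-1,1]$-valued piecewise affine function with at most $Cd/(\varepsilon\eta)$ break points. On $[-1,1]^2$ approximate multiplication within $\eta$ at cost $C/\eta$, using $4yy'=(y+y')^2-(y-y')^2$, interpolation of the square, and clipping. In this way each product in the expansion is approximated within $2d\eta$.

After summing and clipping we obtain a function with at most $(2d/\varepsilon)^C$ gates, none of them a threshold gate. Its error is at most $\varepsilon/2$ on $[-3/\varepsilon,3/\varepsilon]^d$ and at most $2$ elsewhere. Lemma 3.2 converts it into an ANN with an additional uniform error of at most $\varepsilon/2$. This proves (6.1). ∎

## References

[1] J. Ackermann, A. Jentzen, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876 (2024).

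[2] J. Ackermann, A. Jentzen, T. Kruse, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for Kolmogorov partial differential equations with Lipschitz nonlinearities in the $L^p$-sense. arXiv:2309.13722 (2023).

[3] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20 (1967).

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20 (2019).

[5] L. Baudouin, M. de Buhan, and S. Ervedoza. Global Carleman estimates for waves and applications. *Comm. Partial Differential Equations* 38 (2013).

[6] S. E. Chorfi and M. Yamamoto. Stability of backward-in-time semilinear coupled parabolic systems. arXiv:2405.03653 (2024).

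[7] P. A. Cioica-Licht, M. Hutzenthaler, and P. T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398 (2022).

[8] A. Debussche and R. Temam. Convergent families of approximate inertial manifolds. *J. Math. Pures Appl.* 73 (1994).

[9] M. Gnewuch and H. Woźniakowski. Quasi-polynomial tractability. *J. Complexity* 27 (2011).

[10] P. Grohs, S. Ibragimov, A. Jentzen, and S. Koppensteiner. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. arXiv:2103.04488 (2021).

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).

[12] M. Hutzenthaler, A. Jentzen, T. Kruse, and T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854 (2019).

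[13] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212 (2018).

[14] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54 (1997).

[15] M. V. Klibanov and A. G. Yagola. Convergent numerical methods for parabolic equations with reversed time via a new Carleman estimate. arXiv:1903.01238 (2019).

[16] M. Lees and M. H. Protter. Unique continuation for parabolic differential equations and inequalities. *Duke Math. J.* 28 (1961).

[17] V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* 15 (1999).

[18] I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626 (2026).

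[19] P. T. Nam. An approximate solution for nonlinear backward parabolic equations. *J. Math. Anal. Appl.* 367 (2010).

[20] A. Neufeld and T. A. Nguyen. Multilevel Picard approximations and deep neural networks with ReLU, leaky ReLU, and softplus activation overcome the curse of dimensionality when approximating semilinear parabolic partial differential equations in $L^p$-sense. arXiv:2409.20431 (2024).

[21] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.
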